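\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}

\def\T{{\mathrm{\scriptscriptstyle\top}}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bx}{{\bf x}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Power}{\mathrm{Power}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Conformal Selection With Second-Order Optimal Power: The Exact Price of Distribution-Free FDR Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, to order $1/n$ and with the exact constant, the greatest power compatible with distribution-free control of the false discovery rate (FDR), given $n$ calibration units and a fixed number of test units. The Neyman--Pearson procedure of Qin, Liu, Li and Huang is known to control the FDR asymptotically, and its limiting threshold rule is in general not the most powerful rule. We propose a procedure that controls the FDR in finite samples for any working model. For a consistent working model, its power tends to the power $\Omega(a)$ of the best level-$a$ rule that knows the distribution. For a correct or sufficiently accurate working model, and at almost every nontrivial level $a$, its power is $\Omega(a)-|\Omega''(a)|\sigma^2/(2n)+o(1/n)$, where $\sigma^2$ is the variance of the influence function of the oracle's FDR. No procedure with distribution-free FDR control has a smaller constant, even one designed for the true distribution. The results extend to known, bounded covariate shift.
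\end{abstract}

\section{Introduction}

Conformal prediction \citep{vovk} attaches finite-sample guarantees to the output of an arbitrary prediction model. In screening problems, such as choosing compounds for laboratory testing, the desired output is a shortlist of units whose unobserved outcomes exceed a threshold. The usual guarantee is then a bound on the false discovery rate (FDR). \citet{jc} obtained such a bound by applying the procedure of \citet{bh} to conformal p-values \citep{bates}, and \citet{jcw} treated covariate shift.

\citet{qin} asked how powerful conformal selection can be. They select the units whose likelihood ratio falls below a critical value computed from $n$ calibration units. Their Theorems 1 and 2 keep the number $m$ of test units fixed and let $n\to\infty$. They state that the FDR is controlled in the limit and that, under a correct model and with an adjusted level, the procedure is asymptotically most powerful. These results give neither a finite-sample guarantee nor a rate. Moreover, fixed thresholds are optimal for the marginal FDR, which is a ratio of expectations \citep{suncai}, but not for the FDR. \citet{hr} showed that the optimal FDR rule uses a threshold that depends on all test units, and \citet{nw} showed that the difference can persist as $m\to\infty$. That rule requires the true distribution, and its plug-in versions come without finite-sample control; see the discussion in \citet{gr}.

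Later work combines finite-sample validity with other notions of optimality. \citet{bj} identify the scores that maximize the limiting power of their e-value procedures. \citet{solomon} calibrate the oracle for a marginal error rate and reach its power as all sample sizes grow. \citet{tbr} use Neyman--Pearson theory to optimize a single prediction set. Conformal risk control \citep{crc} does not calibrate the optimal FDR rule, because the false discovery proportion (FDP) is not a monotone loss; the bounds of \citet{ang} and \citet{ald} for such losses exceed the target by a stability or complexity term. We know of no published procedure that attains the optimal power for general fixed $m$ under distribution-free FDR control, and of no sharp lower bound on what this control costs.

We answer both questions in the asymptotic regime of \citet{qin}. Let $\Omega(a)$ be the largest power of any rule that knows the distribution and has FDR at most $a$. There are three contributions.

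\begin{enumerate}
\item \textbf{Exact Control With Unrestricted Optimality:} Our procedure has FDR at most $a$ for all $n$ and $m$, all exchangeable data and all working models (Theorem \ref{t1}). For i.i.d.\ data and a consistent working model its power tends to $\Omega(a)$, with an error bound that is uniform over distributions (Theorem \ref{t2}).

\item \textbf{The Second-Order Term:} With a correct working model, for every distribution and almost every level at which the FDR constraint binds,
\[
\Power=\Omega(a)-\frac{|\Omega''(a)|\,\sigma^2}{2n}+o(1/n),
\]
where $\sigma^2$ is given in \eqref{sigma}. If $\Omega''(a)\ne0$, the working model may have a uniform error of size $o(n^{-1/2})$ (Theorem \ref{t3}).

\item \textbf{A Matching Efficiency Bound:} Every procedure with distribution-free FDR control loses at least this much. The bound holds at each individual distribution, and not only in the worst case (Theorem \ref{t4}).
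\end{enumerate}

Together, Theorems \ref{t3} and \ref{t4} are our main result. They show that one procedure, which does not know the covariate distribution, is within $o(1/n)$ of the best valid procedure that could be designed with full knowledge of the distribution.

Section 2 reviews likelihood-ratio selection and the oracle rule. Section 3 presents the procedure and its properties, and Section 4 treats covariate shift. Section 5 gives two explicit examples and Section 6 concludes. All proofs are in the supplementary material at the end of the paper.

\section{Selection by Likelihood Ratio and the Oracle Rule}

We observe calibration data $\mathcal D_{\rm ca}=\{(\bX_i,Y_i):1\le i\le n\}$ and the covariates of the test units in $B_0=\{n+1,\ldots,N\}$, where $N=n+m$. Unless stated otherwise, the $N$ pairs are i.i.d.\ with law $P$. For a threshold $c$, let $Z_i=I(Y_i\le c)$ indicate that unit $i$ is null, and let $p(\bx)=\Pr(Y\le c\mid\bX=\bx)$. A working model trained on separate data supplies an estimate $\ell(\bx)\in[0,1]$ of $p(\bx)$, which we treat as a fixed function. We write $p_i=p(\bX_i)$ and $\ell_i=\ell(\bX_i)$, and use $Z$, $p$ and $\ell$ also for the corresponding $N$-vectors. A \emph{procedure} is any map, possibly randomized, from the observed data to a set $\mS\subset B_0$.

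Call an $m$-element subset $B$ of $\{1,\ldots,N\}$ a \emph{batch}. For $A\subset B$ and $z\in[0,1]^N$, define
\[
q^z(A)=\frac{\sum_{i\in A}z_i}{1\vee|A|},\qquad
u^z(A)=\e\left\{\frac{\sum_{i\in A}(1-\widetilde Z_i)}{1\vee\sum_{i\in B}(1-\widetilde Z_i)}\right\},
\]
where the expectation is over independent $\widetilde Z_i\sim\mathrm{Bernoulli}(z_i)$. Replacing $z$ by $z'$ changes either quantity by at most $\sum_{i\in B}|z_i-z_i'|$; for $u$ this follows by coupling. The error and power criteria of \citet{qin} are
\begin{equation}\label{criteria}
\FDR=\e\,q^Z(\mS)=\e\,q^p(\mS),\qquad \Power=\e\,u^Z(\mS)=\e\,u^p(\mS),
\end{equation}
where the second equalities follow by conditioning on the observed data and $\mS$. Their procedure selects unit $j$ when $\ell_j/(1-\ell_j)$ is below a calibrated critical value. If the working model converges to the truth and the critical value converges, the limiting rule is $\{j:p_j\le\eta\}$ for a constant $\eta$.

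Our benchmark is $\Omega(t)$, the supremum of the power over all procedures whose FDR under $P$ is at most $t$. These procedures may depend on $P$. Calibration data then serve only as randomization, so $\Omega$ does not depend on $n$. It is concave on $[0,1]$ because procedures can be mixed. Following \citet{hr}, we describe the optimum by a Lagrange multiplier, which we call a \emph{price}. Say that $A\subset B$ is \emph{$\lambda$-optimal for $z$} if it maximizes $u^z-\lambda q^z$ over the subsets of $B$. We need the following quantitative facts.

\begin{lemma}\label{l1}
Let $A$ be $\lambda$-optimal for $z$, where $\lambda>0$, and put $k_\lambda=\lambda/\{m(1+\lambda)(m+\lambda)\}$.
\begin{enumerate}
\item[(i)] If $A\subsetneq A'\subset B$, then $q^z(A')-q^z(A)\ge\{1-q^z(A)\}/\{m(1+\lambda)\}\ge k_\lambda$.
\item[(ii)] If $i\in A$ and $j\in B\setminus A$, then $z_j-z_i\ge\lambda k_\lambda/(m+\lambda)$.
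\item[(iii)] The $\lambda$-optimal sets are nested, and each is contained in every $\lambda'$-optimal set with $0<\lambda'<\lambda$.
\end{enumerate}
\end{lemma}

Let $U$ be uniform on $[0,1]$. The \emph{price rule} $(\lambda,r)$ selects the largest $\lambda$-optimal set if $U\le r$, and the smallest one otherwise. We order these rules by decreasing $\lambda$ and then by increasing $r$. By Lemma \ref{l1}(iii), the selected set grows along this order for every batch and every $U$. Put $\bar a=\e\,q^p(\{j\in B_0:p_j<1\})$. At levels $t\ge\bar a$ it is optimal to select every unit with $p_j<1$. The remaining levels are covered by the next lemma, which adapts the characterization of \citet{hr} to the power in \eqref{criteria}.

\begin{lemma}\label{l2}
For each $t\in(0,\bar a)$ there is a price rule $\psi_t$, based on $p$, with FDR equal to $t$ and power $\Omega(t)$. Its price $\lambda(t)>0$ is a supergradient of $\Omega$ at $t$. Every procedure satisfies
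\begin{equation}\label{identity}
\Omega(t)-\Power=\lambda(t)(t-\FDR)+\e\,\Delta_t(\mS),
\end{equation}
where $\Delta_t(A)=\max_{A'\subset B}\{u^p(A')-\lambda(t)q^p(A')\}-\{u^p(A)-\lambda(t)q^p(A)\}\ge0$.
\end{lemma}

By Lemma \ref{l1}(ii), the oracle $\psi_t$ never separates two units with nearly equal scores. A fixed threshold does, and this has the following consequence.

\begin{proposition}\label{p1}
Suppose $m\ge2$ and $p(\bX)$ has a continuous distribution whose support is an interval. For every $a\in(0,\bar a)$, each rule $\{j:p_j\le\eta\}$ with FDR at most $a$ has power strictly below $\Omega(a)$.
\end{proposition}

Thus the optimality in Theorem 2 of \citet{qin} has to be understood within a restricted class of rules. A different procedure is needed to reach $\Omega(a)$.

\section{Conformal Selection With Second-Order Optimal Power}

\subsection{The Pooled Selection Procedure}

We first solve the oracle problem on the pooled covariates. Let $\Av$ denote the average over all $\binom Nm$ batches $B$ and over any auxiliary random variables, with the data held fixed. Put $\widehat a=\Av q^\ell(\{i\in B:\ell_i<1\})$. The proof of Lemma \ref{l2} applies equally to a batch drawn from the pool. For $t\in(0,\widehat a)$ it gives a price rule $A_t(B)$ based on $\ell$, with price $\widehat\lambda(t)$, such that
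\[
\Av q^\ell\{A_t(B)\}=t.
\]
Set $A_t(B)=\{i\in B:\ell_i<1\}$ for $t\ge\widehat a$ and $A_t(B)=\{i\in B:\ell_i=0\}$ for $t\le0$. The sets $A_t(B)$ increase with $t$. For $t>0$, the rule $A_t$ maximizes $\Av u^\ell$ subject to $\Av q^\ell\le t$.

Next we use the calibration outcomes to choose $t$. Let
\[
h=N^{-2/3},\qquad W=N^{-1/2}\log N,\qquad J=[a-W,a+W],
\]
and let $\xi$ be uniform on $[-1,1]$, independently of $U$ and the data. Define vectors $v_t(B),\mu_t\in\mathbb R^N$ by
\[
v_{t,i}(B)=\e_{U,\xi}\left[\frac{I\{i\in A_{t+h\xi}(B)\}}{1\vee|A_{t+h\xi}(B)|}\right],\qquad \mu_t=\Av v_t(B).
\]
Then $Z^\T\mu_t$ is the FDP of the rule $A_{t+h\xi}$, averaged over the pool. Without $\xi$ these vectors would be continuous and piecewise linear in $t$, so with $\xi$ they are continuously differentiable. A dot denotes the derivative in $t$. Our error function is
\begin{equation}\label{zeta}
\zeta(t;z)=z^\T\mu_t+\gamma(t),\qquad
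\gamma(t)=\sum_{i=1}^N\ell_i(1-\ell_i)\,\mu_{t,i}\,\dot\mu_{t,i}.
\end{equation}
Let $\tau(z)$ be the smallest solution of $\zeta(t;z)=a$ in $J$, with $\tau(z)=a$ if there is none. Write $z^B$ for $z$ with $z_i$ replaced by $\ell_i$ for all $i\in B$. The vector $Z^{B_0}$ is observed, and we use the level $\tau(Z^{B_0})$. Imputing the test outcomes biases the FDR at order $1/n$, and $\gamma$ removes this bias. It plays a role similar to the covariance penalties of \citet{efron}.

Finally, we add a safeguard. If the null indicators were $z$, the FDP of the whole method, averaged over all choices of the test batch, would be
\[
\Phi(z)=\Av\{z^\T v_{\tau(z^B)}(B)\}.
\]
We cannot evaluate $\Phi(Z)$, but we can evaluate its upper bound $\bar\Phi_{B_0}$, where
\begin{equation}\label{phibar}
\bar\Phi_B=\max\{\Phi(z):z\in\{0,1\}^N,\ z_i=Z_i\text{ for all }i\notin B\}.
\end{equation}
We abstain with just enough probability to bring this bound down to $a$. Trying all values of the unseen outcomes is the device of full conformal prediction \citep{vovk}. The closest construction we know is that of \citet{br}, who compute held-out losses on hypothetical augmented samples in order to spend the unused budget of a rule that is already valid.

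\begin{algorithm}[ht]
\caption{Pooled Conformal Selection}\label{alg}
\KwIn{Calibration data, test covariates, a threshold $c$, a level $a\in(0,1)$, and a working model $\ell$}
From $\ell_1,\ldots,\ell_N$, compute the rules $A_t$ and the error function \eqref{zeta}.

Compute $\widehat\tau=\tau(Z^{B_0})$ and the bound $\bar\Phi_{B_0}$ in \eqref{phibar}.

Draw $U$ and $\xi$. Independently, with probability $\min(1,a/\bar\Phi_{B_0})$, set $\mS=A_{\widehat\tau+h\xi}(B_0)$. Otherwise abstain and set $\mS=\varnothing$.

\KwResult{The selection set $\mS$}
\end{algorithm}

Here $a/0=\infty$. For fixed $m$, the cost of Algorithm \ref{alg} is polynomial in $n$.

\subsection{Finite-Sample Validity and Asymptotic Optimality}

The first two results place no conditions on the working model.

\begin{theorem}\label{t1}
Suppose the $N$ pairs $(\bX_i,Y_i)$ are exchangeable. For all $n,m\ge1$, all $a\in(0,1)$ and every $\ell$, Algorithm \ref{alg} has $\FDR\le a$.
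\end{theorem}

\begin{theorem}\label{t2}
Suppose the data are i.i.d. There is a constant $C$, depending only on $m$ and $a$, such that for all $n$, $P$ and $\ell$, Algorithm \ref{alg} satisfies
\[
0\le\Omega(a)-\Power\le C\left\{\e|\ell(\bX)-p(\bX)|+N^{-1/2}\log N\right\}.
\]
\end{theorem}

In the setting of Theorem 2 of \citet{qin}, the model is correct, continuous in its parameter and consistently estimated. Bounded convergence then shows that $\e|\ell(\bX)-p(\bX)|\to0$ in probability over the training data. Hence Algorithm \ref{alg} is asymptotically most powerful among all rules. Their assumption that the scores have no atoms is not needed.

\subsection{Second-Order Optimality}

The bound in Theorem \ref{t2} covers all levels, including those at which $\Omega$ has a corner. At typical levels the loss is much smaller, and we can determine it exactly.

\begin{condition}\label{c1}
The level satisfies $0<a<\bar a$, and the price $\lambda(\cdot)$ is differentiable at $a$. We write $\kappa=-\lambda'(a)=|\Omega''(a)|$.
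\end{condition}

\begin{condition}\label{c2}
The working model may depend on $n$, and either (i) $\ell=p$, or (ii) $\kappa>0$ and $\sup_{\bx}|\ell(\bx)-p(\bx)|=o(n^{-1/2})$.
\end{condition}

Since $\lambda(\cdot)$ is monotone, Condition \ref{c1} holds for every $P$ at almost every $a\in(0,\bar a)$. The accuracy in Condition \ref{c2}(ii) is that of a correct parametric model, uniformly Lipschitz in its parameter, fitted at the usual rate to a training set of size much larger than $n$. Define the influence function of the oracle's FDR and its variance by
\begin{equation}\label{sigma}
\varphi(\bx,y)=m\left(\e\left[q^Z\{\psi_a(B_0)\}\mid\bX_N=\bx,Y_N=y\right]-a\right),\qquad
\sigma^2=\e\,\varphi(\bX,Y)^2.
\end{equation}

\begin{theorem}\label{t3}
Suppose the data are i.i.d.\ and Conditions \ref{c1} and \ref{c2} hold. As $n\to\infty$ with $m$ fixed, Algorithm \ref{alg} satisfies $0\le a-\FDR=O(n^{-7/6}\log n)$ and
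\[
\lim_{n\to\infty}n\{\Omega(a)-\Power\}=\frac{\kappa\sigma^2}{2}.
\]
\end{theorem}

\begin{theorem}\label{t4}
Suppose $P$ and $a$ satisfy Condition \ref{c1}. Consider any sequence of procedures, possibly depending on $P$, each of which has FDR at most $a$ under every i.i.d.\ law. Then, under $P$,
\[
\liminf_{n\to\infty}n\{\Omega(a)-\Power\}\ge\frac{\kappa\sigma^2}{2}.
\]
\end{theorem}

The constant has a simple interpretation. A procedure that is valid at all laws near $P$, and nearly exhausts the level at $P$, must react to the calibration data. Its FDR given these data therefore has variance at least about $\sigma^2/n$. Concavity of $\Omega$ turns that variance into a loss of power. To attain the bound, a procedure must use the calibration data efficiently and leave only $o(1/n)$ of the level unspent. By \eqref{identity}, a conservative correction of order $1/n$ would already spoil the constant.

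For scores with a density, the loss is of exact order $1/n$ at almost every level in $(0,\bar a)$.

\begin{proposition}\label{p2}
We have $\sigma^2>0$ for all $a\in(0,\bar a)$. If $p(\bX)$ has a Lebesgue density, then $\kappa>0$ for almost every $a\in(0,\bar a)$.
\end{proposition}

\section{Second-Order Optimality Under Covariate Shift}

Now let the units be independent, with law $P$ for calibration units and law $w(\bx)\,dP$ for test units. We assume that $w$ is known up to a constant factor and is bounded away from zero and infinity. The quantities $\Omega$, $\bar a$, $\kappa$ and $\varphi$ refer to the test law. Following the weighted exchangeability argument of \citet{tib}, we let $\Av$ give each batch a weight proportional to $\prod_{i\in B}w(\bX_i)$. Algorithm \ref{alg} is otherwise unchanged.

\begin{theorem}\label{t5}
In this setting, the conclusions of Theorems \ref{t1}--\ref{t4} hold with $\sigma^2$ replaced by
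\[
\sigma_w^2=\e_P\{w(\bX)^2\varphi(\bX,Y)^2\}.
\]
The constant in Theorem \ref{t2} also depends on the bounds on $w$. In Theorem \ref{t4}, FDR control is required for every calibration law $P'$, with test law proportional to $w\,dP'$.
\end{theorem}

\section{Numerical Illustrations}

The following values are derived analytically.

The first example shows that the gain in limiting power can be an arbitrarily large factor. Let $p(\bX)$ be uniform on $[1/4,3/4]$ and let $a=0.1$. Selecting all units with probability $0.2$ has FDR $0.1$, so $\Omega(a)\ge0.2(1-2^{-m})$. Each selected unit contributes at most $(3/4)\,\e[1/\{1+\mathrm{Bin}(m-1,1/4)\}]\le3/m$ to $u^p$, so every procedure has power at most $3\e|\mS|/m$.

A fixed threshold with selection probability $b$ has FDR at least $\{1-(1-b)^m\}/4$. This forces $mb\le\log(5/3)$, so its power is below $1.6/m$. For the method of \citet{jc} with the clipped true score, each limiting p-value is at least one quarter of the unit's quantile rank in the law of $p(\bX)$. By Chernoff's bound, the limiting method selects exactly $r\ge1$ units with probability at most $(0.4e^{0.6})^r$. Hence $\e|\mS|<10$, and its power is below $30/m$. In contrast, Algorithm \ref{alg} with $\ell=p$ has limiting power $\Omega(a)\ge0.1$ for every $m$.

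The second example evaluates the constant. Let $m=1$, let $p(\bX)$ be uniform on $[0,1]$, and let $a<1/2$. The oracle selects when $p(\bX)\le(2a)^{1/2}$. Thus $\Omega(a)=(2a)^{1/2}-a$, $\kappa=(2a)^{-3/2}$ and $\sigma^2=a(1-a)$. The smallest possible loss is asymptotic to $(1-a)/\{4(2a)^{1/2}n\}$, which is about $0.503/n$ at $a=0.1$.

\section{Concluding Remarks}

We have shown that distribution-free FDR control costs $|\Omega''(a)|\sigma^2/(2n)+o(1/n)$ in power relative to the best of all rules, and that one procedure incurs no more than this. Only the null indicators enter the procedure. The results therefore also cover unit-specific thresholds that are observed as part of the covariates.

Three limitations remain. The power results keep $m$ fixed, and the computing time grows exponentially with $m$, so for large test samples Algorithm \ref{alg} is a benchmark rather than a practical method. The exact constant requires an accurate working model; for training and calibration sets of similar size we prove only Theorem \ref{t2}. Finally, as \citet{hr} observe, rules that are optimal for the FDR can have a highly variable FDP. Efficiency bounds under criteria that restrict this variability would be of interest.

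\section*{Supplementary material}

\subsection*{S.1\quad Proofs of the lemmas and propositions}

\begin{proof}[Proof of Lemma \ref{l1}]
We omit the superscript $z$. We have $u(A)=\sum_{i\in A}u_i$ with $u_i=(1-z_i)\e\{1/(1+K_i)\}$, where $K_i$ counts the units of $B\setminus\{i\}$ with $\widetilde Z=0$. Hence $(1-z_i)/m\le u_i\le1-z_i$. If $K_{ij}$ is the same count over $B\setminus\{i,j\}$, then $u_i-u_j=(z_j-z_i)\e\{1/(1+K_{ij})\}$. So $0\le u_i-u_j\le z_j-z_i$ when $z_i\le z_j$. Exchanging two units now shows that $z_i\le z_j$ whenever $i\in A$ and $j\notin A$.

(i) Let $k=|A|<m$, let $j$ have the smallest score outside $A$, and put
\[
D=q(A\cup\{j\})-q(A)=\{z_j-q(A)\}/(k+1)\ge0.
\]
Every $A'\supsetneq A$ has $q(A')-q(A)\ge D$. Comparing $A$ with $A\cup\{j\}$ gives $(1-z_j)/m\le u_j\le\lambda D$. Therefore $1-q(A)=1-z_j+(k+1)D\le m(1+\lambda)D$. Comparing $A$ with $\varnothing$ gives $\lambda q(A)\le u(A)\le m\{1-q(A)\}$, so $1-q(A)\ge\lambda/(m+\lambda)$.

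(ii) Let $i$ have the largest score in $A$, let $j$ be as above, and put $g=z_j-z_i$. Comparing $A$ with $A\setminus\{i\}$ gives
\[
u_i\ge\lambda\frac{z_i-q(A\setminus\{i\})}{k}\ge\lambda\frac{z_i-q(A)}{k}=\lambda\frac{(k+1)D-g}{k}.
\]
Thus $g\ge u_i-u_j\ge\lambda(D-g)/k$, and so $g\ge\lambda D/(k+\lambda)$. By (i), $D\ge k_\lambda$.

(iii) By (ii), any two optimal sets are nested, whatever their prices. Suppose $A'\subsetneq A$ is $\lambda'$-optimal. Then $D'=q(A)-q(A')>0$ by (i), and $\lambda D'\le u(A)-u(A')\le\lambda'D'$. Hence $\lambda'\ge\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
Let $A^-(\lambda)$ and $A^+(\lambda)$ be the smallest and largest $\lambda$-optimal sets for $p$ in $B_0$, and let $f^\pm(\lambda)=\e\,q^p\{A^\pm(\lambda)\}$. For given scores, the only optimal set at prices just above $\lambda$ is $A^-(\lambda)$, and at prices just below it is $A^+(\lambda)$. At small prices it is $\{j:p_j<1\}$. Also $q^p\{A^+(\lambda)\}\le1/\lambda$. By dominated convergence, $f^-$ decreases from $\bar a$ to $0$ and is right-continuous with left limits $f^+$. Each $t\in(0,\bar a)$ therefore lies in some $[f^-(\lambda),f^+(\lambda)]$, and a suitable $r$ gives FDR $t$.

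By \eqref{criteria}, identity \eqref{identity} holds with the power of $\psi_t$ in place of $\Omega(t)$. Since $\Delta_t\ge0$, that power equals $\Omega(t)$, and $\Omega(t')\le\Omega(t)+\lambda(t)(t'-t)$ for all $t'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
If the rule has power $\Omega(a)$, then by \eqref{identity} it is $\lambda(a)$-optimal almost surely. The threshold $\eta$ is interior to the support, because $\Omega(a)>0$ and $a<\bar a$. With positive probability, two test scores lie on opposite sides of $\eta$ and closer together than Lemma \ref{l1}(ii) allows. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Given $\bX_N$, changing $Z_N$ from $0$ to $1$ increases $\varphi$ by $m\nu$, where $\nu=\e\{I(N\in\psi_a)/(1\vee|\psi_a|)\mid\bX_N\}$. We have $\e(p_N\nu)=a/m>0$, and $\nu=0$ when $p_N=1$. Hence $\sigma^2\ge m^2\e\{p_N(1-p_N)\nu^2\}>0$.

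The set $\{t:\lambda(t)>\lambda\}$ has length $f^-(\lambda)$. So for a Borel set $E$, the measure of $\{t:\lambda(t)\in E\}$ is the expected total size of the jumps of $\lambda\mapsto q^p\{A^-(\lambda)\}$ in $E$. Each jump is located at $\{u^p(A')-u^p(A)\}/\{q^p(A')-q^p(A)\}$ for some $A\subsetneq A'$. This rational function of the scores is not constant: it is not identically zero, but it vanishes when the scores are $1$ on $A'\setminus A$ and below $1$ on $A$. It therefore has a density when $p(\bX)$ does. Thus preimages of null sets under $\lambda(\cdot)$ are null. The image of $\{t:\lambda'(t)=0\}$ is null, as it is for any real function, so this set is itself null.
\end{proof}

\subsection*{S.2\quad Pool averages and the proofs of Theorems \ref{t1} and \ref{t2}}

\begin{lemma}\label{l3}
For i.i.d.\ data the following hold, with $C$ depending only on $m$.
\begin{enumerate}
\item[(a)] $\Av I(i\in B)\le C/N$ for every $i$.
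\item[(b)] Let $G(B)$ be a bounded function of the data and a batch that is unchanged when the units and the batch are relabeled together. Then $\e\,G(B_0)=\e\Av G(B)$.
\item[(c)] Let $k(B)\in[0,1]$ be a symmetric function of the observations in $B$, and let $\bar k=\e\,k(B_0)$. For $x>0$,
\[
\Pr(|\Av k-\bar k|>x)\le C\exp[-Nx^2/\{C(\bar k+x)\}].
\]
In particular, $\e|\Av k-\bar k|\le CN^{-1/2}$.
\item[(d)] For a fixed such $k$, $N\e(\Av k-\bar k)^2\to m^2\var[\e\{k(B_0)\mid\bX_N,Y_N\}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The average in (a) is $m/N$. Part (b) needs only exchangeability, which makes $\e\,G(B)$ the same for all $B$. The average $\Av k$ is a U-statistic of order $m$ whose kernel has variance at most $\bar k$. Part (c) is Bernstein's inequality for U-statistics, which holds with sample size $\lfloor N/m\rfloor$ by Section 5 of \citet{h63}. Part (d) is the variance formula of \citet{h48}.
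\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Given the data, the expected FDP is $\min(1,a/\bar\Phi_B)Z^\T v_{\tau(Z^B)}(B)$ with $B=B_0$. By Lemma \ref{l3}(b),
\begin{equation}\label{fdrformula}
\FDR=\e\Av\left\{\min(1,a/\bar\Phi_B)\,Z^\T v_{\tau(Z^B)}(B)\right\}.
\end{equation}
Since $\bar\Phi_B\ge\Phi(Z)$ for every $B$, this is at most $\e[\min\{1,a/\Phi(Z)\}\Phi(Z)]\le a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
The lower bound follows from Theorem \ref{t1}. Put $\epsilon=\e|\ell(\bX)-p(\bX)|$. By enlarging $C$ we may assume $h\le W\le a/4$. Let $t_\pm=a\pm2W$ and $A_\pm=A_{t_\pm}(B)$. Every set $A$ that enters the definition of $\Phi$ lies between $A_-$ and $A_+$, so
\[
\Phi(z)\le L(z):=\Av\left[q^z(A_-)+I(A_-\ne A_+)\{1-q^z(A_-)\}\right].
\]
If $t_-\ge\widehat a$, then $A_-=A_+$ and $L(\ell)\le a$. Otherwise, averaging $\widehat\lambda(t_-)q^\ell(A_-)\le1$ gives $\widehat\lambda(t_-)\le2/a$, and Lemma \ref{l1}(i) gives $L(\ell)\le t_-+m(1+2/a)4W$.

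The function $L$ is affine. Its coefficients depend only on the covariates and lie in $[0,C/N]$. Hence $\bar\Phi_{B_0}\le L(Z)+C/N$. Since the $Z_i$ are independent Bernoulli$(p_i)$ given the covariates, we also have $\e|L(Z)-L(\ell)|\le C(\epsilon+N^{-1/2})$. Therefore
\[
\Pr(\text{abstain})\le\e(\bar\Phi_{B_0}-a)_+/a\le C(\epsilon+W).
\]
Unless we abstain, $\mS\supset A_{t_-}(B_0)$. By Lemma \ref{l3}(b), $\Power\ge\e\Av u^\ell(A_-)-C(\epsilon+W)$.

Let $\psi=\psi_a$ if $a<\bar a$, and let $\psi(B)=\{i\in B:p_i<1\}$ otherwise. Put $Q=\Av q^\ell(\psi)$. The rule that follows $\psi$ with probability $\min(1,t_-/Q)$, and otherwise selects nothing, has $\Av q^\ell\le t_-$. Optimality of $A_-$ in the pool gives
\[
\Av u^\ell(A_-)\ge\Av u^\ell(\psi)-(Q-t_-)_+/t_-.
\]
Finally, $\e\Av u^\ell(\psi)\ge\Omega(a)-C\epsilon$, and $\e(Q-t_-)_+\le C(\epsilon+W)$ by Lemma \ref{l3}(c).
\end{proof}

\subsection*{S.3\quad Proof of Theorem \ref{t3}}

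Write $\lambda_*=\lambda(a)$, $\Delta=\Delta_a$, and
\[
\delta=\sup_{\bx}|\ell(\bx)-p(\bx)|,\qquad \omega=h+\delta=o(N^{-1/2}),\qquad \rho=N^{-1/6}\log N.
\]
Throughout, $N$ is large. Constants, including those in $O(\cdot)$, depend only on $P$, $m$ and $a$. The symbol $\epsilon_N$ denotes deterministic sequences tending to zero, which may change from line to line. We apply the oracle rules $\psi_t$ to every batch, using the same $U$ as for $A_t$. By Condition \ref{c1},
\begin{equation}\label{diff}
|\lambda(t)-\lambda_*+\kappa(t-a)|\le\epsilon_N|t-a|\qquad(|t-a|\le4W).
\end{equation}

\medskip\noindent\emph{Step 1: the oracle on the pool.}
Let $Q(t)=\Av q^p(\psi_t)$, which is nondecreasing in $t$. With probability $1-o(N^{-2})$,
\begin{equation}\label{E1}
|Q(a)-a|\le W/2,\qquad \sup_{|t-a|\le4W}|Q(t)-Q(a)-(t-a)|\le h.
\end{equation}
The first bound follows from Lemma \ref{l3}(c). For the second, apply that lemma with $x=h/2$ to the kernel $\e_U|q^p(\psi_t)-q^p(\psi_a)|$, whose mean is $|t-a|\le4W$. The exponent is at least $N^{1/6}/(C\log N)$. Then take a union bound over a grid of mesh at most $h/2$ and use monotonicity.

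From now on assume \eqref{E1}, which involves only the covariates. Lemma \ref{l1}(i) gives
\begin{equation}\label{discord}
\Av I(\psi_t\ne\psi_{t'})\le C(|t-t'|+h)\qquad(|t-a|,|t'-a|\le4W).
\end{equation}

\medskip\noindent\emph{Step 2: the pooled rules lie between nearby oracle rules.}
Let $|s-a|\le2W$ and $y=s-Q(a)$. We claim that $0<s<\widehat a$ and that, with $t^\pm=a+y\pm(\epsilon_N|y|+C\omega)$,
\begin{equation}\label{sandwich}
\psi_{t^-}(B)\subset A_s(B)\subset\psi_{t^+}(B)\ \text{ for all }B,\qquad
\lambda(t^+)\le\widehat\lambda(s)\le\lambda(t^-).
\end{equation}
Under Condition \ref{c2}(i), the rules $A_s$ and $\psi_t$ belong to the same ordered family. The claim then follows from $Q(a+y-2h)<s<Q(a+y+2h)$.

Under Condition \ref{c2}(ii), we first compare optimal sets for $p$ and $\ell$. Let $A$ be $\lambda_1$-optimal for $p$ and let $\widetilde A$ be $\lambda_2$-optimal for $\ell$ in the same batch, with $\lambda_1,\lambda_2\in[\lambda_*/2,2\lambda_*]$. By Lemma \ref{l1}(ii) and $\delta\to0$, the units in $A$ have strictly smaller working scores than the other units of the batch. So $A$ and $\widetilde A$ are nested. If $A\subsetneq\widetilde A$, then $D=q^p(\widetilde A)-q^p(A)\ge k_{\lambda_1}$, and the two optimality properties give
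\[
\lambda_2D-C\delta\le u^p(\widetilde A)-u^p(A)\le\lambda_1D.
\]
Hence, for a constant $C_0$, we have $\widetilde A\subset A$ whenever $\lambda_2\ge\lambda_1+C_0\omega$. Interchanging $p$ and $\ell$, we have $A\subset\widetilde A$ whenever $\lambda_2\le\lambda_1-C_0\omega$.

Now put $t=a+y+2\omega$. Since $\kappa>0$, \eqref{diff} lets us choose $t^+$ of the stated form with $\lambda(t)-\lambda(t^+)\ge2C_0\omega$. A price rule based on $\ell$ with price $\{\lambda(t)+\lambda(t^+)\}/2$ then selects a set between $\psi_t$ and $\psi_{t^+}$. By Lemma \ref{l1}(i) and \eqref{E1}, its value of $\Av q^\ell$ is at least $Q(t)-\delta>s$. So $s<\widehat a$ and $A_s$ precedes this rule, which proves the two assertions involving $t^+$. For $t^-$, start from $t=a+y-2\omega$ and use $Q(t)+\delta<s$ in the same way.

\medskip\noindent\emph{Step 3: smoothness in the level.}
Let $v_s^0(B)$ be defined like $v_s(B)$ but without $h\xi$, and let $q_s(B)=\e_Uq^\ell\{A_s(B)\}$. For $|s-a|\le2W$, Step 2 shows that $\Av q_s(B)=s$ and $\widehat\lambda(s)\in[\lambda_*/2,2\lambda_*]$. For $s<s'$ in this range, Lemma \ref{l1}(i) gives
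\[
\|v^0_{s'}(B)-v^0_s(B)\|_1\le2\Pr\nolimits_U\{A_s(B)\ne A_{s'}(B)\}\le C\{q_{s'}(B)-q_s(B)\}.
\]
Also $\dot v_t=(v^0_{t+h}-v^0_{t-h})/(2h)$. So for $t\in J$ we have $\|\dot v_t(B)\|_1\le1/h$ and $\Av\|\dot v_t(B)\|_1\le C$. Put $e_i(t)=\Av\{\|\dot v_t(B)\|_1I(i\in B)\}$. With Lemma \ref{l3}(a), we obtain
\begin{equation}\label{bounds}
\ell^\T\mu_t=t,\qquad 0\le\mu_{t,i}\le\frac CN,\qquad |\dot\mu_{t,i}|\le e_i(t)\le\frac{C}{Nh},\qquad \sum_ie_i(t)\le C.
\end{equation}
For $[t_1,t_2]\subset J$, monotonicity of $q_s(B)$ in $s$ gives
\begin{equation}\label{lip}
\Av\sup_{s,s'\in[t_1,t_2]}\|\dot v_s-\dot v_{s'}\|_1
\le\frac Ch\Av(q_{t_2+h}-q_{t_1+h}+q_{t_2-h}-q_{t_1-h})=\frac{2C(t_2-t_1)}h.
\end{equation}
Define
\[
d_B(t;z)=\sum_{i\in B}(z_i-\ell_i)\mu_{t,i},\qquad
\Gamma(t;z)=\Av\{z^\T\dot v_t(B)\,d_B(t;z)\}.
\]
By \eqref{bounds}, both $d_B$ and $\gamma$ are $O(1/N)$. By \eqref{bounds} and \eqref{lip}, the functions $z^\T\dot\mu_t$, $N\gamma(t)$ and $N\Gamma(t;z)$ are Lipschitz on $J$ with constant $C/h$, uniformly in $z\in[0,1]^N$.

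\medskip\noindent\emph{Step 4: concentration in the outcomes.}
Condition on the covariates, so that the $Z_i$ are independent Bernoulli$(p_i)$. Then $Z^\T\dot\mu_t$ has mean $1+O(\delta)$ and $Z^\T\mu_a$ has mean $a+O(\delta)$. Since $\dot v_t(B)$ is supported on $B$, the mean of $\Gamma(t;Z)$ is
\[
\sum_ip_i(1-p_i)\mu_{t,i}\dot\mu_{t,i}+\Gamma(t;p)=\gamma(t)+O(\delta/N).
\]
Changing $z_i$ within $[0,1]$ changes $z^\T\dot\mu_t$ and $N\Gamma(t;z)$ by at most $Ce_i(t)$, because only batches containing $i$ are affected. It changes $z^\T\mu_a$ by at most $C/N$.

We use the bounded differences inequality \citep{mcd}: a function of independent variables with coordinatewise oscillations $c_i$ deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum_ic_i^2)$. Here $\sum_ie_i(t)^2\le CN^{-1/3}$. Apply the inequality with $x=\rho$ on a grid of mesh $h\rho$ in $J$, and with $x=W/4$ to $Z^\T\mu_a$. The Lipschitz and oscillation bounds then show that, with probability $1-o(N^{-2})$,
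\begin{equation}\label{E2}
|z^\T\dot\mu_t-1|\le C\rho,\qquad |\Gamma(t;z)-\gamma(t)|\le C\rho/N,\qquad |\zeta(a;z)-a|\le W/2
\end{equation}
for all $t\in J$ and all $z\in[0,1]^N$ that differ from $Z$ in at most $2m$ coordinates.

Let $\mathcal E$ be the event that \eqref{E1} and \eqref{E2} hold. The Lipschitz constant of $\gamma$ is $C/(Nh)\le C\rho$. So on $\mathcal E$, for these $z$,
\begin{equation}\label{slope}
\zeta(t';z)-\zeta(t;z)=\{1+O(\rho)\}(t'-t)\qquad(t,t'\in J),
\end{equation}
and $\tau(z)$ is the unique solution of $\zeta(t;z)=a$ in $J$.

\medskip\noindent\emph{Step 5: the safeguard costs $o(1/N)$.}
Work on $\mathcal E$. Let $z$ differ from $Z$ in at most $m$ coordinates, and write $\tau=\tau(z)$ and $\tau_B=\tau(z^B)$. Since $\zeta(\tau;z^B)=a-d_B(\tau;z)$, \eqref{slope} gives, uniformly in $B$,
\begin{equation}\label{tauB}
\tau_B-\tau=\{1+O(\rho)\}d_B(\tau;z)=O(1/N).
\end{equation}
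Using \eqref{lip}, then \eqref{tauB}, and then \eqref{E2}, we find
\begin{align*}
\Phi(z)&=z^\T\mu_\tau+\Av\int_\tau^{\tau_B}z^\T\dot v_s(B)\,ds\\
&=a-\gamma(\tau)+\Av\{z^\T\dot v_\tau(B)(\tau_B-\tau)\}+O\{1/(N^2h)\}\\
&=a-\gamma(\tau)+\Gamma(\tau;z)+O(\rho/N)=a+O(\rho/N).
\end{align*}
Thus $\Phi(Z)$ and all the $\bar\Phi_B$ equal $a+O(\rho/N)$ on $\mathcal E$. With \eqref{fdrformula}, this yields
\begin{equation}\label{spent}
0\le a-\FDR=O(\rho/N),\qquad \Pr(\text{abstain})=O(\rho/N),
\end{equation}
which proves the first assertion of the theorem.

\medskip\noindent\emph{Step 6: the loss of power.}
Let $x=a-\Av q^Z(\psi_a)$. By Lemma \ref{l3}(d), $N\e x^2\to\sigma^2$. Work again on $\mathcal E$. By \eqref{sandwich}, both $A_{Q(a)+h\xi}$ and $\psi_a$ lie between $\psi_{a-C\omega}$ and $\psi_{a+C\omega}$. So \eqref{discord} gives $\zeta\{Q(a);Z\}=a-x+O(\omega)$. Since $Q(a)\in J$, \eqref{slope} gives
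\[
\tau(Z)-Q(a)=\{1+O(\rho)\}x+O(\omega).
\]
The left side is at most $3W/2$ in absolute value, so $|x|\le2W$.

Let $S_B=A_{\tau(Z^B)+h\xi}(B)$. By \eqref{tauB} and \eqref{sandwich}, both $S_B$ and $\psi_{a+x}(B)$ lie between $\psi_{a+x-b}(B)$ and $\psi_{a+x+b}(B)$, where $b=\epsilon_N|x|+C\omega$. Hence $\Av I(S_B\ne\psi_{a+x})\le Cb$ by \eqref{discord}. By \eqref{sandwich} and \eqref{diff}, $S_B$ is optimal for $\ell$ at a price within $C(|x|+\omega)$ of $\lambda_*$. Replacing that price by $\lambda_*$, and $\ell$ by $p$, shows that $\Delta(S_B)\le C(|x|+\omega)$. Therefore
\begin{equation}\label{gap}
\Av\Delta(S_B)\le\Av\Delta(\psi_{a+x})+Cb(|x|+\omega).
\end{equation}

To bound the first term, suppose $x\ge0$; the case $x<0$ is symmetric. For $a\le t<t'\le a+x$, optimality of $\psi_{t'}$ at price $\lambda(t')$ gives
\[
\Delta(\psi_{t'})-\Delta(\psi_t)\le\{\lambda_*-\lambda(t')\}\{q^p(\psi_{t'})-q^p(\psi_t)\}.
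\]
By \eqref{diff}, the first factor is at most $(\kappa+\epsilon_N)(t'-a)$. Average over the pool and sum over a partition of $[a,a+x]$, noting that $\Delta(\psi_a)=0$. Summing by parts and refining the partition gives
\[
\Av\Delta(\psi_{a+x})\le(\kappa+\epsilon_N)\int_a^{a+x}\{Q(a+x)-Q(t)\}\,dt\le(\kappa+\epsilon_N)(x^2/2+2hx),
\]
where the last step uses \eqref{E1}. Combining this with \eqref{gap}, on $\mathcal E$ we have
\[
\Av\Delta(S_B)\le(\kappa/2+\epsilon_N)x^2+C\omega(|x|+\omega).
\]
Now $\Delta\le1+\lambda_*$ always, $\Pr(\mathcal E^c)=o(N^{-2})$ and $\omega=o(N^{-1/2})$. So Lemma \ref{l3}(b) and \eqref{spent} give $\e\Delta(\mS)\le\kappa\sigma^2/(2N)+o(1/N)$. By \eqref{identity} and \eqref{spent}, $\limsup n\{\Omega(a)-\Power\}\le\kappa\sigma^2/2$. Theorems \ref{t1} and \ref{t4} give the reverse inequality. \qed

\subsection*{S.4\quad Proof of Theorem \ref{t4}}

The argument uses a change of measure of the kind introduced by \citet{cr}. We keep the notation $\lambda_*$ and $\Delta$. By \eqref{identity} the loss is nonnegative, so we may assume $\kappa\sigma^2>0$. It suffices to consider a subsequence along which the loss is $O(1/n)$. Both terms on the right of \eqref{identity} are then $O(1/n)$.

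Let $f$ be the FDR of the procedure under $P$, conditional on the calibration data. Its conditional power is at most $\Omega(f)$. Hence
\begin{equation}\label{breg}
\Omega(a)-\Power\ge\e\Delta(\mS)\ge\e\beta(f),\qquad \beta(t):=\Omega(a)+\lambda_*(t-a)-\Omega(t).
\end{equation}
The function $\beta$ is convex, and integrating $\lambda(\cdot)$ gives $\beta(t)=\{\kappa/2+o(1)\}(t-a)^2$ as $t\to a$. So $\beta(t)\ge(t-a)^2/C$ on $[0,1]$. It follows that
\begin{equation}\label{moments}
\e(f-a)=O(1/n),\qquad \e(f-a)^2=O(1/n).
\end{equation}

The $\lambda_*$-optimal set is almost surely unique. Otherwise $f^-(\lambda_*)<f^+(\lambda_*)$, so $\lambda(\cdot)$ would be constant on an open interval with $a$ in its closure, which contradicts $\kappa>0$. Thus $\min_{A\ne\psi_a}\Delta(A)$ is almost surely positive, and its law does not depend on $n$. Since $\e\Delta(\mS)\to0$, we get $\Pr(\mS\ne\psi_a)\to0$.

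Fix $s>0$, put $\varepsilon=sn^{-1/2}$, and let $dP_\varepsilon=(1+\varepsilon\varphi)dP$. This is a probability law for large $n$, because $\varphi$ is bounded and has mean zero. Write $\varphi_i=\varphi(\bX_i,Y_i)$ and $L=\prod_{i\le n}(1+\varepsilon\varphi_i)$. All expectations below are under $P$. We have
\[
\e L=1,\qquad \e(L-1)^2\to e^{s^2\sigma^2}-1,\qquad \e L^4=O(1).
\]
Expanding the likelihood ratio of the test units, FDR control under $P_\varepsilon$ gives
\begin{equation}\label{tilt}
a\ge\e(Lf)+\varepsilon\,\e\Big\{L\,q^Z(\mS)\sum_{j\in B_0}\varphi_j\Big\}+O(\varepsilon^2).
\end{equation}
By the Cauchy--Schwarz inequality, replacing $\mS$ by $\psi_a$ changes the last expectation by $o(1)$. After this replacement it equals $\sigma^2$, by \eqref{sigma} and the independence of $L$ from the test data. With \eqref{moments}, we conclude that
\[
\e\{(1-L)(f-a)\}\ge\varepsilon\sigma^2+o(\varepsilon).
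\]
Fix $r>0$. By H\"older's inequality and \eqref{moments}, the event $|f-a|>r$ contributes at most
\[
\|1-L\|_4\,\|f-a\|_2\,\Pr(|f-a|>r)^{1/4}=o(\varepsilon)
\]
to the left side. Applying the Cauchy--Schwarz inequality on the complement gives
\[
\liminf n\,\e\{(f-a)^2I(|f-a|\le r)\}\ge\frac{s^2\sigma^4}{e^{s^2\sigma^2}-1}.
\]
The right side tends to $\sigma^2$ as $s\to0$. Insert this in \eqref{breg} and let $r\to0$. \qed

\subsection*{S.5\quad Proof of Theorem \ref{t5}}

Lemma \ref{l2} applies to the test law and to the weighted pool. Beyond this, the proofs of Theorems \ref{t1}--\ref{t3} use three facts about the sampling scheme: the $Z_i$ are independent Bernoulli$(p_i)$ given the covariates; $\e|\ell_i-p_i|\le C\e|\ell(\bX)-p(\bX)|$ for all $i$; and Lemma \ref{l3} holds. The first two remain true, so we verify the third.

Normalize $w$ so that $\e_Pw=1$. Let $\Pi(B)=\prod_{i\in B}w(\bX_i)$, and let $\bar\Pi$ be its unweighted mean over batches. Both are bounded away from zero and infinity, which gives (a). Let $\e_0$ denote expectation when all $N$ units have law $P$. The actual law has density $\Pi(B_0)$ with respect to this one. By symmetry,
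\[
\e\,G(B_0)=\e_0\{\Pi(B_0)G(B_0)\}=\e_0(\bar\Pi\Av G)=\e_0\{\Pi(B_0)\Av G\}=\e\Av G,
\]
which is (b). Next, $\Av k-\bar k=M/\bar\Pi$, where $M$ is the U-statistic with kernel $\Pi(B)\{k(B)-\bar k\}$. Under $\e_0$ this kernel is bounded and centered, with variance at most $C\bar k$. Bernstein's inequality and the bounded change of measure give (c). Finally, $\e(\Av k-\bar k)^2=\e_0(M^2/\bar\Pi)$, and $\bar\Pi$ leaves any fixed neighborhood of $1$ with exponentially small probability. The variance formula for $M$ gives (d), with limit $\sigma_w^2$ for the kernel $k=\e_Uq^Z(\psi_a)$.

For the lower bound, repeat Section S.4 with calibration law $(1+\varepsilon g)dP$, where $g=w\varphi$. We have $\e_Pg=0$ and $\e_Pg^2=\sigma_w^2$. Let $\e_{\rm te}$ denote expectation under the original test law. The perturbed test law has density $1+\varepsilon(g-\e_{\rm te}g)+O(\varepsilon^2)$ with respect to it. The coefficient of $\varepsilon$ in \eqref{tilt} therefore tends to $\e_{\rm te}(g\varphi)=\sigma_w^2$, and the rest of the argument is unchanged. \qed

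\end{document}
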